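# Matching-Based Descriptions of a Dial-a-Ride Polytope: Nearly Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Unit Stop Number Problem, unit demands along a circuit are assigned to vehicles of capacity $C$ so that the vehicles stop as rarely as possible. Baïou, Colares and Kerivin used matchings to solve the case where $C=2$ and all demands cross a common point. They suggested that the polytope of this case can be derived from the matching polytope. We determine how large such a derivation must be, up to polylogarithmic factors in the exponent.

We consider $m$ demands crossing a common point and $m$ vehicles. A description may use any number of matching polytopes, arbitrary linear side constraints, and a projection. For $C=2$, let $r$ be the least number of demands whose deletion turns the demand graph into a matching, a simple star, or a bundle of parallel edges. The smallest description has size at most $m^{r+O(1)}$ and, for large $r$, at least $2^{\Omega(r/\log^6 r)}$. For fixed $C\ge3$ and every connected demand graph, the smallest size lies between $2^{\Omega(m/\log^6m)}$ and $2^{O(m)}$. No complexity assumption is used. The main tool is a set partitioning polytope with at most $t$ nonzero coefficients whose rectangle covering number is $2^{\Omega(t/\log^6t)}$.

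**Keywords:** Combinatorial optimization, dial-a-ride, matching polytope, extended formulations, rectangle coverings

## 1. Introduction

A shuttle running along a fixed circuit loses time and energy whenever it leaves the circuit to serve a station. This led Pimenta et al. (2017) to assign passengers to shuttles so as to minimize the total number of stops. Baïou et al. (2022) studied the version with unit demands and a single tour, the *Unit Stop Number Problem* (USNP). They showed that facets of its polytope greatly speed up branch-and-cut.

Their study gives a central role to *Intersection-USNP* (I-USNP), in which all demands cross a common point of the circuit. For capacity two, they solve I-USNP in linear time through a matching problem. In their concluding remarks they infer that the matching polytope yields a complete description of this case, and they propose projecting it onto the natural variables to find new facets. We examine how far this approach can go.

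### 1.1. The Intersection-USNP polytope

An instance of I-USNP consists of a capacity $C$ and a bipartite multigraph $G=(V,E)$ without isolated nodes. Its nodes are the *stations* and its $m\ge2$ edges are the *demands*. Every such multigraph occurs, by placing one color class before the other on the circuit. As in Baïou et al. (2022), the fleet $K$ has $m$ vehicles.

The variable $x^i_e$ says that vehicle $i$ serves demand $e$, and $y^i_v$ says that it stops at station $v$. Let $P(G,C)$ be the convex hull of the 0/1 solutions to

$$\sum_{i\in K}x^i_e=1\qquad \forall e\in E,\tag{1}$$

$$\sum_{e\in E}x^i_e\le C\qquad \forall i\in K,\tag{2}$$

$$x^i_e\le y^i_v\qquad \forall i\in K,\ v\in V,\ e\in\delta(v).\tag{3}$$

Here $\delta(\cdot)$ is the set of edges leaving a node or a set of nodes.

We give a broad meaning to "derived from the matching polytope". For a graph $H$ with a perfect matching, let $\operatorname{cone}(H)$ be the cone generated by the incidence vectors of its perfect matchings.

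**Definition 1.** A *matching formulation* of a polytope $P$ is a representation

$$P=\pi\big(\{u\in\operatorname{cone}(H_1)\times\dots\times\operatorname{cone}(H_k):Bu=b\}\big),$$

where $\pi$ is affine and $Bu=b$ is any system of real equations. Its *size* is the total number of edges of $H_1,\dots,H_k$. The least possible size is denoted $\operatorname{mf}(P)$.

The cone of a single edge is $\mathbb R_+$, so an auxiliary variable or a linear inequality costs $O(1)$. Ordinary extended formulations are therefore included. So is the matching polytope of a graph $H$: it is a projection of the perfect matching polytope of two copies of $H$ with corresponding nodes joined. Finally, adding one equation shows that

$$\operatorname{mf}(Q)\le\operatorname{mf}(P)\quad\text{if }Q\text{ is an affine image of a face of }P.\tag{4}$$

**Definition 2.** A set of demands is a *sunflower* with *core* $D\subseteq V$ if each of them meets every station of $D$ and no two share a station outside $D$. Let $r(G)$ be the least number of demands whose deletion leaves a sunflower.

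A sunflower is thus a matching, a simple star, or a bundle of parallel demands.

### 1.2. Literature review

Formulation (1)–(3) specializes the model of Pimenta et al. (2017). Baïou et al. (2022) strengthened that model with strong capacity, tree and girth inequalities. We know of no earlier lower bound on matching formulations of its integer hull.

Yannakakis (1991) introduced the rectangle covering number as a lower bound on the size of extended formulations. Fiorini et al. (2015) used it to obtain exponential bounds for the correlation polytope; see also Kaibel and Weltge (2015). Avis and Tiwary (2015) carried these bounds over to further problems, including three-dimensional matching. These covering bounds have an exponent of order at most the square root of the dimension.

By other methods, Rothvoss (2017) proved that extended formulations of the perfect matching polytope of $K_k$ need $2^{\Omega(k)}$ inequalities. Göös et al. (2018) obtained the bound $2^{\Omega(t/\log t)}$ for stable set polytopes of certain $t$-node graphs. A bound on the number of inequalities cannot answer our question, because a small matching polytope already needs exponentially many. A covering bound can, since Yannakakis observed that the covering number of the matching polytope is polynomial. For a nearly tight answer we therefore need a covering bound beyond the square root.

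### 1.3. Our contribution

We prove the following bounds. The lower bounds hold once $r=r(G)$, respectively $m$, is large enough.

| Instances | Lower bound on $\operatorname{mf}(P(G,C))$ | Upper bound |
|---|---|---|
| $C=1$ | | $m^{O(1)}$ |
| $C=2$ | $2^{\Omega(r/\log^6r)}$ | $\min\{m^{r+O(1)},\,2^{O(m)}\}$ |
| fixed $C\ge3$, $G$ connected | $2^{\Omega(m/\log^6m)}$ | $2^{O(m)}$ |

For $C=2$, the proposal of Baïou et al. thus succeeds near a sunflower and fails already on a path. On a path, no matching formulation improves on a dynamic program over subsets of demands by more than a polylogarithmic factor in the exponent.

The main step is Theorem 4, which gives set partitioning polytopes with at most $t$ nonzero coefficients and covering number $2^{\Omega(t/\log^6t)}$. To our knowledge, the best previous bound for such polytopes was $2^{\Omega(\sqrt t)}$.

Section 2 proves the upper bounds and embeds set partitioning polytopes into $P(G,C)$. Section 3 proves the lower bounds, using a lemma established in Appendix A. Section 4 discusses what remains open.

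## 2. Complexity analysis

### 2.1. Polynomial cases and upper bounds

Stop variables are harmless when each has a single lower bound.

**Lemma 1.** *Let $Q$ be a polytope and $\ell$ an affine map that sends each vertex of $Q$ to a 0/1 vector. Then $\{(u,y):u\in Q,\ \ell(u)\le y\le\mathbf 1\}$ is the convex hull of its points for which $u$ is a vertex of $Q$ and $y$ is a 0/1 vector.*

*Proof.* Write $y_j=\ell_j(u)+\theta_j(1-\ell_j(u))$ with $\theta_j\in[0,1]$. This expression is affine in $u$ for fixed $\theta$, and affine in $\theta$ for fixed $u$. Decompose $u$ into vertices, and then $\theta$ into 0/1 vectors. ∎

**Remark 1.** For $C=1$, constraints (1), (2) and $x\ge0$ define an assignment polytope. By Lemma 1, adding $\sum_{e\in\delta(v)}x^i_e\le y^i_v\le1$ gives $P(G,1)$. Thus the strong capacity inequalities of Baïou et al. complete the description in this case.

**Theorem 1.** *For every $G$, we have $\operatorname{mf}(P(G,2))\le m^{r(G)+O(1)}$.*

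*Proof.* Let $S$ be a set of $r(G)$ demands such that $E\setminus S$ is a sunflower with core $D$. Fix an assignment $\sigma:S\to K$ with at most two demands per vehicle. Let $P_\sigma$ be the convex hull of the solutions extending $\sigma$.

Build a graph with one node for each demand of $E\setminus S$ and $2-|\sigma^{-1}(i)|$ *seat* nodes for each vehicle $i$. Join every demand node to every seat node. If $i$ has two seats, join them by an edge $g_i$. Let $Q$ be the face of the matching polytope on which all demand nodes are covered. A point $u\in Q$ determines $x$ affinely. Define

$$\ell^i_v(u)=\begin{cases}1&\text{if a demand of }\sigma^{-1}(i)\text{ meets }v,\\ 1-u(g_i)&\text{if }\sigma^{-1}(i)=\emptyset\text{ and }v\in D,\\ \sum_{e\in\delta(v)\setminus S}x^i_e&\text{otherwise.}\end{cases}$$

In the last case, either $i$ has at most one seat or $|\delta(v)\setminus S|\le1$. Hence $\ell^i_v$ is 0 or 1 at every matching in $Q$, and it is 1 whenever $i$ must stop at $v$.

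Conversely, every assignment extending $\sigma$ comes from a matching that contains $g_i$ for each empty vehicle $i$. For this matching, $\ell$ marks exactly the required stops. Lemma 1 therefore gives $\operatorname{mf}(P_\sigma)\le m^{O(1)}$.

There are at most $m^{r(G)}$ polytopes $P_\sigma$, all nonempty. We combine them as in Balas (1998). Multiply the constant terms of the formulation of $P_\sigma$ by a variable $\mu_\sigma\ge0$, require $\sum_\sigma\mu_\sigma=1$, and add the images. A term with $\mu_\sigma=0$ contributes zero because $P_\sigma$ is bounded. The result is a matching formulation of $\operatorname{conv}\bigcup_\sigma P_\sigma=P(G,2)$. ∎

**Remark 2.** Matching cones are needed in Theorem 1. Let $G$ be a simple star with center $v$, and take an even $k\ge2$ with $\binom k2\le m/2$. Choose $k$ demands. For each pair $e,f$ of them, reserve a vehicle $i$ that may serve nothing else, and impose $x^i_e=x^i_f=y^i_v$. Fix the other demands on the other vehicles, which may serve nothing more. This face projects onto the perfect matching polytope of $K_k$. By Rothvoss (2017), an ordinary extended formulation needs $2^{\Omega(\sqrt m)}$ inequalities.

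**Theorem 2.** *For every $G$ and $C$, we have $\operatorname{mf}(P(G,C))\le2^{O(m)}$.*

*Proof.* Take a node $(i,F)$ for each $0\le i\le m$ and $F\subseteq E$. For every $F'\subseteq E\setminus F$ with $|F'|\le C$, and every set of stations containing the endpoints of $F'$, add an arc from $(i-1,F)$ to $(i,F\cup F')$. Paths from $(0,\emptyset)$ to $(m,E)$ correspond to solutions. The unit flow polytope of this acyclic network thus projects onto $P(G,C)$. Since $|V|\le2m$, there are $2^{O(m)}$ arcs. ∎

### 2.2. NP-hardness

Let $A$ be a 0/1 matrix with no zero row or column. Its *set partitioning polytope* $\operatorname{SP}(A)$ is the convex hull of the 0/1 solutions to $Aw=\mathbf 1$. A *couple* is a pair of demands together with a chosen common station, its *hub*.

**Lemma 2.** *Let $A$ have $t$ ones. Suppose that one of the following holds.*

*(i) $C\ge2$, and $G$ has $t$ couples with no demand in common, together with $(2C-1)t$ demands that meet none of their hubs.*

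*(ii) $C\ge3$, and some station meets at least $3t$ demands.*

*Then $\operatorname{SP}(A)$ is a projection of a face of $P(G,C)$.*

*Proof.* Order the ones of each column cyclically, and let $\alpha'$ be the successor of the entry $\alpha$. Introduce an item for each row and an item $l_\alpha$ for each nonzero entry. With $\rho(\alpha)$ denoting the item of the row of $\alpha$, put

$$T^+_\alpha=\{\rho(\alpha),l_\alpha\},\qquad T^-_\alpha=\{l_{\alpha'}\}.$$

Select one of these two sets for each $\alpha$. The item $l_{\alpha'}$ is covered exactly once if and only if $\alpha$ and $\alpha'$ receive the same sign. Hence the selections covering every item exactly once correspond to the 0/1 solutions of $Aw=\mathbf 1$, the sign $+$ standing for the value 1.

We represent the items by distinct demands. Each vehicle receives a *list*, and we impose $x^i_e=0$ when $e$ is not on the list of $i$.

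In case (i), call a demand *free* if it meets no hub. Use free demands for the items. Give each entry $\alpha$ its own couple, a further free demand $d_\alpha$, and three vehicles with the following lists:

- the couple, $T^+_\alpha$, and $C-2$ free demands that appear on no other list;
- the couple, $T^-_\alpha\cup\{d_\alpha\}$, and $C-2$ free demands that appear on no other list;
- $\{d_\alpha\}$.

At most $3t+2t(C-2)=(2C-1)t$ free demands are used. For the first two vehicles, make (2) tight, and make (3) tight for both demands of the couple at its hub.

Each of these two vehicles has exactly two places left after its private demands, and serves both or neither demand of the couple. So one of them serves the couple, and the other serves the two remaining demands on its list. This selects $T^+_\alpha$ or $T^-_\alpha$, and (1) says that each item is covered once. Conversely, every selection covering each item once is realized. The third vehicle takes $d_\alpha$ when necessary, and free demands force no stop at a hub.

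In case (ii), use only demands that meet the given station $v$. Give each $\alpha$ a further demand $d_\alpha$ and two vehicles, with lists $T^+_\alpha\cup\{d_\alpha\}$ and $T^-_\alpha\cup\{d_\alpha\}$. Impose $x^i_e=y^i_v$ for every $e$ on the list of $i$. Each vehicle serves all of its list or none of it, and $d_\alpha$ forces exactly one of the two to be used.

In both cases we have used at least as many demands as vehicles. Give each remaining demand its own vehicle, and give all other vehicles empty lists. We have only made valid inequalities tight, so we have defined a face. For each column of $A$, pick one nonzero entry $\alpha$ and keep the coordinate that assigns $\rho(\alpha)$ to the first vehicle of $\alpha$. This projection maps the face onto $\operatorname{SP}(A)$. ∎

**Theorem 3.** *Linear optimization over $P(G,2)$ is NP-hard even when $G$ is a path.*

*Proof.* Deciding whether $\operatorname{SP}(A)$ is nonempty is the NP-complete exact cover problem (Karp, 1972). If $A$ has $t$ ones, take a path with $5t$ edges and pair its first $2t$ edges consecutively. Lemma 2(i) applies. Its face is nonempty exactly when the sum of the slacks of the inequalities made tight has minimum zero. ∎

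We next show that a large value of $r(G)$ always supplies the demands needed in Lemma 2(i).

**Lemma 3.** *Every $G$ has at least $r(G)/160$ couples with no demand in common, together with at least $r(G)/160$ demands that meet none of their hubs.*

*Proof.* Assume $r=r(G)\ge1$ and put $k=\lceil r/4\rceil$. Let $D$ be the set of stations avoided by fewer than $k$ demands. If $D$ contained three stations, some demand would meet all three, since $3(k-1)<m$. Hence $|D|\le2$, and fewer than $r/2$ demands avoid some station of $D$.

Among the other demands, take a maximal family of disjoint couples with hubs outside $D$. The demands left over form a sunflower with core $D$. By the definition of $r$, the family has more than $r/4$ couples. Keep $k$ of them.

Since $m\ge r+1\ge2k$, we may choose a set of $2k$ demands. At most three stations meet more than $k$ of these. For each such station outside $D$, add $k$ demands that avoid it. We obtain a set $F$ of at most $5k$ demands such that every hub is avoided by at least $k$ members of $F$.

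Put each station in a set $U$ independently with probability $1/2$. Let $X$ count the kept couples with hub in $U$, and let $Y$ count the demands of $F$ with no endpoint in $U$. A couple and a demand of $F$ avoiding its hub are both counted with probability $1/8$. So $XY\ge k^2/8$ for some $U$. As $X\le k$ and $Y\le5k$, both $X$ and $Y$ are then at least $k/40$. ∎

## 3. Polyhedral analysis

### 3.1. The weakness of matching formulations

A *rectangle* of a polytope $P$ is a product $\mathcal F\times\mathcal X$, where $\mathcal F$ is a set of nonempty faces, $\mathcal X$ is a set of vertices, and no vertex of $\mathcal X$ lies on a face of $\mathcal F$. The *rectangle covering number* $\operatorname{rc}(P)$ is the least number of rectangles covering all pairs $(F,w)$ of a nonempty face and a vertex with $w\notin F$.

The next lemma combines the covering of Yannakakis (1991) for matchings with the monotonicity of coverings under extensions (Fiorini et al., 2013). We include the proof because side constraints may create fractional vertices.

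**Lemma 4.** *If $P$ has a matching formulation of size $s$, then $\operatorname{rc}(P)\le s^2$.*

*Proof.* By Edmonds (1965), $\operatorname{cone}(H)$ consists of the vectors $u\ge0$ such that $u(\delta(v))$ has the same value $\lambda$ at every node $v$, and $u(\delta(W))\ge\lambda$ for every odd node set $W$.

Write $P=\pi(Q)$ as in Definition 1. For each vertex $w$ of $P$, fix a preimage $u^w\in Q$. Also fix a decomposition of each component of $u^w$ into perfect matchings with positive coefficients. For each nonempty face $F$, let $Q_F$ be the face $Q\cap\pi^{-1}(F)$ of $Q$.

We use two kinds of rectangles.

- For an edge $g$, take the faces $F$ such that $u_g=0$ throughout $Q_F$, and the vertices $w$ with $u^w_g>0$.
- For two edges $g,g'$ of the same graph $H_j$, take the faces $F$ such that some odd cut containing $g$ and $g'$ is tight throughout $Q_F$. Take the vertices $w$ whose decomposition has a matching containing both edges.

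In both cases $u^w\notin Q_F$, so $w\notin F$. These are therefore rectangles.

Conversely, let $w\notin F$. Some inequality that is tight throughout $Q_F$ is strict at $u^w$. If it is a nonnegativity constraint, a rectangle of the first kind covers $(F,w)$. Otherwise some matching of the decomposition has at least two edges in the corresponding odd cut, and a rectangle of the second kind covers $(F,w)$. There are at most $s+\binom s2\le s^2$ rectangles. ∎

### 3.2. A set partitioning polytope with a large covering number

Our faces come from a sparse quadratic polynomial $\varphi$ on $\{0,1\}^J$ that is nonnegative everywhere and positive at the origin. Its zeros must remain reachable while an opponent forces variables to zero.

Consider the following game. All bits start at 1, and *erasing* a bit changes it permanently to 0. Two players alternate, Builder first. Builder erases any set of bits and must reach a point where $\varphi=0$. Breaker then erases a nonempty set of the remaining bits.

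**Lemma 5.** *There is a constant $\varepsilon>0$ with the following property. For every large even $N$, there is a quadratic polynomial $\varphi$ with $\Theta(N\log^2N)$ variables and $O(N\log^4N)$ monomials such that*

*(i) $\varphi\ge0$ at every 0/1 point, and $\varphi(\mathbf 0)>0$;*

*(ii) Builder has a strategy that provides a move whenever Breaker has erased at most $\varepsilon N$ bits in total.*

*Proof.* See Appendix A. ∎

A nonempty family $\mathcal H$ of sets is *$\kappa$-spread* if every set $T$ is contained in at most $\kappa^{-|T|}|\mathcal H|$ of its members. We use the following case of Theorem 1.6 of Frankston et al. (2021), which sharpens a result of Alweiss et al. (2021).

**Lemma 6 (Frankston et al., 2021).** *There is a constant $\kappa_0$ such that the following holds for all large $\ell$. Let $\mathcal H$ be a $\kappa$-spread family of sets of size at most $\ell$, on a ground set of even size, with $\kappa\ge\kappa_0\log\ell$. Then a uniformly random half of the ground set contains a member of $\mathcal H$ with probability greater than $1/2$.*

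Applying this to a half and to its complement shows that such a family of nonempty sets has two disjoint members.

Take $\varphi$ from Lemma 5, with variable set $J$, and put $q=2\lceil\kappa_0\log|J|\rceil$. For words $a,b\in[q]^J$, let $z(a,b)\in\{0,1\}^J$ mark the coordinates where they differ.

The next proof fixes coordinates in order to increase density, as in Göös et al. (2016). Lovett et al. (2022) combined that method with spread families. Here we interleave it with the game, which allows an alphabet of logarithmic size.

**Lemma 7.** *Every set $\mathcal A\subseteq[q]^J$ with $|\mathcal A|\ge2^{-\varepsilon N}q^{|J|}$ contains words $a,b$ with $\varphi(z(a,b))=0$.*

*Proof.* Suppose not. We play Breaker against the strategy of Lemma 5. Whenever a bit is erased, we fix a letter in the corresponding coordinate. Let $S$ be the set of bits not yet erased, and let $\mathcal A'$ be the set of words of $\mathcal A$ that agree with all fixed letters. The *density* $|\mathcal A'|/q^{|S|}$ is initially at least $2^{-\varepsilon N}$, and it never exceeds 1.

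When Builder erases a set of bits, fix on it the pattern that is most frequent in $\mathcal A'$. The density does not decrease. Now $\varphi$ vanishes at the incidence vector of $S$, so $S\ne\emptyset$.

View $\mathcal A'$ as a family of $|S|$-element subsets of $S\times[q]$. If it were $(q/2)$-spread, Lemma 6 with $\ell=|J|$ would give two disjoint members. These words would differ exactly on $S$, contrary to our assumption.

Hence some pattern on a nonempty set $T\subseteq S$ occurs in more than a fraction $(q/2)^{-|T|}$ of $\mathcal A'$. Breaker erases $T$, and we fix this pattern. The density grows by a factor greater than $2^{|T|}$.

It follows that Breaker never erases more than $\varepsilon N$ bits in total. So Builder can always move, and the game never ends. This is impossible, since Breaker erases at least one bit in each round. ∎

**Theorem 4.** *There is a constant $c>0$ such that, for every large $t$, some 0/1 matrix $A$ with at most $t$ ones satisfies*

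$$\operatorname{rc}(\operatorname{SP}(A))\ge2^{ct/\log^6t}.$$

*Proof.* Make $\varphi$ multilinear using $z_j^2=z_j$. Order $J$, and let $\Pi$ be the set of pairs $j<k$ such that $z_jz_k$ occurs in $\varphi$. Consider the set partitioning system

$$\begin{aligned}
\textstyle\sum_{\alpha\in[q]} w_{j\alpha}&=1&&\forall j\in J,\\
w_{j\alpha}+\bar w_{j\alpha}&=1&&\forall j\in J,\ \alpha\in[q],\\
\bar w_{j\alpha}+\textstyle\sum_{\beta\in[q]} w_{jk\alpha\beta}&=1&&\forall(j,k)\in\Pi,\ \alpha\in[q],\\
\bar w_{k\beta}+\textstyle\sum_{\alpha\in[q]} w_{jk\alpha\beta}&=1&&\forall(j,k)\in\Pi,\ \beta\in[q].
\end{aligned}$$

Its matrix $A$ has $O(q|J|+q^2|\Pi|)=O(N\log^6N)$ ones. Its 0/1 solutions $w^a$ correspond bijectively to the words $a\in[q]^J$. Indeed, the first equations choose $a$. The others force $\bar w_{j\alpha}=1$ exactly when $a_j\ne\alpha$, and $w_{jk\alpha\beta}=1$ exactly when $(a_j,a_k)=(\alpha,\beta)$.

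Fix a word $b$. In $\varphi$, replace each linear monomial $z_j$ by $\bar w_{jb_j}$, and each product $z_jz_k$ by $\sum_{\alpha\ne b_j,\,\beta\ne b_k}w_{jk\alpha\beta}$. This gives an affine function $\varphi_b$ with

$$\varphi_b(w^a)=\varphi(z(a,b))\ge0\qquad\forall a\in[q]^J.$$

Hence $\varphi_b=0$ defines a face $F_b$ of $\operatorname{SP}(A)$. This face is nonempty because $\varphi$ has a zero. It does not contain $w^b$ because $\varphi(\mathbf 0)>0$.

Suppose that at most $2^{\varepsilon N}$ rectangles cover all pairs $(F_b,w^b)$. One of them covers these pairs for at least $2^{-\varepsilon N}q^{|J|}$ words. By Lemma 7, two of these words $a,b$ satisfy $w^a\in F_b$. But the rectangle also contains $(F_b,w^a)$, a contradiction.

Thus $\operatorname{rc}(\operatorname{SP}(A))>2^{\varepsilon N}$. Choose an even $N=\Theta(t/\log^6t)$ for which $A$ has at most $t$ ones. ∎

**Corollary 1.** *For every large $t$, some graph with at most $t$ nodes has a stable set polytope with rectangle covering number $2^{\Omega(t/\log^6t)}$.*

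*Proof.* Join two columns of $A$ when they have a one in the same row. Each row gives a clique inequality, and $\operatorname{SP}(A)$ is the face where all of these are tight. A covering of a polytope restricts to a covering of each face. ∎

### 3.3. Lower bounds for Intersection-USNP

**Theorem 5.** *For every fixed $C\ge2$ there is a constant $c_C>0$ such that every $G$ with $r=r(G)$ large enough satisfies*

$$\operatorname{mf}(P(G,C))\ge2^{c_Cr/\log^6r}.$$

*Proof.* Put $t=\lfloor r/(160(2C-1))\rfloor$ and take $A$ from Theorem 4. By Lemmas 3 and 2(i), $\operatorname{SP}(A)$ is a projection of a face of $P(G,C)$. By (4) and Lemma 4,

$$\operatorname{mf}(P(G,C))\ge\operatorname{mf}(\operatorname{SP}(A))\ge\sqrt{\operatorname{rc}(\operatorname{SP}(A))}\ge2^{ct/(2\log^6t)}.\qquad∎$$

Theorems 1 and 5 determine $\log\operatorname{mf}(P(G,2))$, for every $G$, up to a factor polylogarithmic in $m$. For connected graphs we can also state a bound in terms of $m$ alone.

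**Corollary 2.** *Let $G$ be connected. Suppose either that $C\ge3$ is fixed, or that $C=2$ and no station meets more than half of the demands. Then, for large $m$,*

$$2^{\Omega(m/\log^6m)}\le\operatorname{mf}(P(G,C))\le2^{O(m)}.$$

*Proof.* The upper bound is Theorem 2. Suppose first that no station meets more than $m/2$ demands. A sunflower with nonempty core then has at most $m/2$ demands. A matching has at most $|V|/2\le(m+1)/2$ demands. Hence $r(G)\ge(m-1)/2$, and Theorem 5 applies.

Otherwise $C\ge3$, and we repeat the proof of Theorem 5 with Lemma 2(ii) and $t=\lfloor m/6\rfloor$. ∎

## 4. Concluding remarks

For $C=2$, a matching records which demands travel together. This suffices to minimize the total number of stops, and the linear-time algorithm of Baïou et al. (2022) is unaffected by our results. The natural variables also record which vehicle carries each pair. Our lower bounds concern the full polytope in these variables. They do not exclude small relaxations that are exact for the total number of stops alone.

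Two gaps remain. We do not know whether the factor $\log^6t$ can be removed from Theorem 4; doing so would give $2^{\Theta(m)}$ in Corollary 2. We also do not know whether the bound of Theorem 1 can be improved to $f(r)\,m^{O(1)}$ for some function $f$.

## Appendix A. Proof of Lemma 5

The polynomial uses a flow on an expander to check that the number of active nodes is divisible by a modulus exceeding half the number of nodes. Builder repairs this flow after each move of Breaker. Modular conservation constraints also underlie the bound of Göös et al. (2018). Updating a value by irreversible changes of bits is the write-once memory idea of Rivest and Shamir (1982). Discarding poorly connected sets after faults follows Upfal (1994).

**The polynomial.** There is a constant $d$ such that, for every large even $N$, some $d$-regular graph $\Gamma$ on $N$ nodes satisfies $|\delta(X)|\ge4|X|$ whenever $|X|\le N/2$ (Bollobás, 1988). Passing to complements where necessary gives

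$$|\delta(X)|\ge2|X|\qquad\text{whenever }|X|\le2N/3.\tag{A.1}$$

Orient the edges of $\Gamma$ arbitrarily, and set

$$M=\frac N2+1,\quad\varepsilon=\frac1{12(d+1)},\quad\Lambda=2\lceil\log_{1+1/d}N\rceil+1,\quad R=\left\lceil\frac{1+(d+1)\Lambda}{\varepsilon}\right\rceil.$$

Both $\Lambda$ and $R$ are $\Theta(\log N)$.

A *register* is a linear form $\sum_{0\le k<\lceil\log_2N\rceil}2^k(z_k-z'_k)$ in its own bits. Its value is zero when all its bits are 1, and also when they are all 0. By erasing bits, an untouched register can be given any integer value of absolute value less than $N$. A *counter* is a sum of $R$ registers, so it supports $R$ successive additions of such integers.

Each edge $g$ has a counter $f_g$. Each node $v$ has a counter $h_v$ and a *supply* $s_v=z_v-z'_v$, formed from two further bits. A node *owns* the bits of its supply, of its counter, and of the counters of its outgoing edges. Define the *imbalance*

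$$\beta_v=s_v+\sum_{g\text{ entering }v}f_g-\sum_{g\text{ leaving }v}f_g-Mh_v,$$

and let

$$\varphi=M-\sum_vs_v+N\sum_v\beta_v^2.$$

There are $\Theta(N\log^2N)$ bits. Each $\beta_v$ involves $O(\log^2N)$ of them, so $\varphi$ has $O(N\log^4N)$ monomials.

**Proof of (i).** We always have $\sum_vs_v\le N<2M$. If some imbalance is nonzero, then $\varphi\ge M-N+N>0$. Otherwise, summing the imbalances gives $\sum_vs_v=M\sum_vh_v$. A multiple of $M$ smaller than $2M$ is at most $M$, so $\varphi\ge0$. Finally, $\varphi(\mathbf 0)=M$.

**Builder's operations.** All nodes are initially *live*. Builder uses three operations.

To *kill* a node $v$, Builder erases all bits of $s_v$, of $h_v$, and of the counters of all edges incident with $v$. From then on $s_v=\beta_v=0$.

To *activate* a live node with untouched supply, Builder erases $z'_v$. Its supply changes from 0 to 1.

A *repair* uses a tree of live nodes that contains all nodes of nonzero imbalance. It is performed when exactly $M$ live nodes are active and all other supplies are zero. Root the tree and proceed from the leaves upward. At each nonroot node, add a number from $\{0,\dots,M-1\}$ to the counter of its parent edge so that its imbalance becomes divisible by $M$. The imbalances sum to a multiple of $M$, so the imbalance of the root becomes divisible by $M$ too. One addition to $h_v$ at each tree node then makes all imbalances zero. At this point $\varphi=0$.

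The *wear* of a node is the number of repair trees that have contained it.

**Builder's strategy.** In the first move, Builder activates $M$ nodes and repairs along a spanning tree of $\Gamma$. Each later move has four steps.

1. Kill every live node that has wear $R$ or owns a bit just erased by Breaker.
2. While some nonempty set $X$ of at most $N/2$ live nodes has fewer than $|X|$ edges to the other live nodes, kill all of $X$.
3. Activate live nodes until exactly $M$ live nodes are active.
4. Call *terminals* the newly activated nodes and the live neighbors of the nodes killed in this move. If there are any, join one terminal to the others by shortest paths of live nodes. Repair along a spanning tree of the union of these paths.

Every bit just erased by Breaker lies in a supply or counter that Step 1 clears. Hence only terminals can have nonzero imbalance before Step 4.

**Proof of (ii).** Assume that Breaker has erased at most $\varepsilon N$ bits. We verify by induction on the moves that all steps can be carried out.

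*Repair trees are small.* After Step 2, a ball in the live graph with at most $N/2$ nodes grows by a factor of at least $1+1/d$ when its radius increases by one. Two balls with more than $N/2$ nodes intersect. Thus any two live nodes are joined by a live path with at most $\Lambda$ nodes.

A later move that kills $k$ nodes activates at most $k$ nodes, so it has at most $(d+1)k$ terminals. Its repair tree has at most $(d+1)\Lambda k$ nodes. Since no node is killed twice, the total wear never exceeds

$$N+(d+1)\Lambda N\le\varepsilon RN.$$

At most $\varepsilon N$ nodes are therefore killed because of wear. At most $\varepsilon N$ are killed because of Breaker. Over the whole game, Step 1 kills at most $2\varepsilon N$ nodes.

*Most nodes stay live.* Let $Z$ be the set of all nodes killed so far in Step 2. We claim that $|Z|\le2d\varepsilon N$ at all times. Suppose this holds before a set $X$ is added. Since $2d\varepsilon N<N/6$, we have $|Z|\le2N/3$ afterward, and (A.1) applies.

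An edge leaving $Z$ ends either at a node killed in Step 1 or at a node that is still live. There are at most $2d\varepsilon N$ edges of the first kind. An edge of the second kind was counted when the set containing its other end was killed in Step 2, so there are at most $|Z|$ of these. Consequently

$$2|Z|\le|\delta(Z)|\le|Z|+2d\varepsilon N,$$

which proves the claim. In total, at most $2(d+1)\varepsilon N=N/6$ nodes are killed. At least $5N/6\ge M$ nodes stay live, and each is active or has an untouched supply. Step 3 is thus possible.

*The counters suffice.* After Step 1, every live node has wear less than $R$. The counter of a live node, or of an edge between live nodes, has been changed only by repairs. Each repair used at most one of its registers, and did so only if the tree contained that node or edge. An untouched register is therefore available.

Additions to edge counters are smaller than $M<N$, and so $0\le f_g\le RM$. Whenever $\beta_v=0$, it follows that $|h_v|\le dR+1$. An addition to $h_v$ passes from one such value to another, so its absolute value is at most $2dR+2$. This is less than $N$ for large $N$.

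Every repair can thus be performed, and every move of Builder ends at a zero of $\varphi$. ∎

## References

- Alweiss, R., Lovett, S., Wu, K., Zhang, J., 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 795–815.
- Avis, D., Tiwary, H.R., 2015. On the extension complexity of combinatorial polytopes. *Mathematical Programming* 153, 95–115.
- Baïou, M., Colares, R., Kerivin, H., 2022. Complexity, algorithmic, and computational aspects of a dial-a-ride type problem. Preprint hal-03578358.
- Balas, E., 1998. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 3–44.
- Bollobás, B., 1988. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9, 241–244.
- Edmonds, J., 1965. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B, 125–130.
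- Fiorini, S., Kaibel, V., Pashkovich, K., Theis, D.O., 2013. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics* 313, 67–83.
- Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R., 2015. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62, Article 17.
- Frankston, K., Kahn, J., Narayanan, B., Park, J., 2021. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194, 475–495.
- Göös, M., Jain, R., Watson, T., 2018. Extension complexity of independent set polytopes. *SIAM Journal on Computing* 47, 241–269.
- Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D., 2016. Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45, 1835–1869.
- Kaibel, V., Weltge, S., 2015. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53, 397–401.
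- Karp, R.M., 1972. Reducibility among combinatorial problems, in: *Complexity of Computer Computations*, pp. 85–103.
- Lovett, S., Meka, R., Mertz, I., Pitassi, T., Zhang, J., 2022. Lifting with sunflowers, in: *Innovations in Theoretical Computer Science (ITCS 2022)*.
- Pimenta, V., Quilliot, A., Toussaint, H., Vigo, D., 2017. Models and algorithms for reliability-oriented dial-a-ride with autonomous electric vehicles. *European Journal of Operational Research* 257, 601–613.
- Rivest, R.L., Shamir, A., 1982. How to reuse a "write-once" memory. *Information and Control* 55, 1–19.
- Rothvoss, T., 2017. The matching polytope has exponential extension complexity. *Journal of the ACM* 64, Article 41.
- Upfal, E., 1994. Tolerating a linear number of faults in networks of bounded degree. *Information and Computation* 115, 312–320.
- Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 441–466.
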